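# How Much Flatness Can Local Entropy Certify? A Schatten-4 Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Local entropy is used in place of the Hessian when optimizers are designed, or learned, to find flat minima. Yang et al. (2023) support this by bounding the Hessian of a convex loss in terms of its local entropy. We determine how far such a bound can be improved. For every matrix $H\succeq0$, we find the least entropy deficit at a minimizer of a convex loss that has Hessian $H$ there and a $\rho$-Lipschitz Hessian everywhere. Up to universal constants, in every dimension $p$ and at every scale $\gamma$, it equals

$$\inf_{t>0}\Big\{t+\tfrac12\log\det\big(I+\gamma^{-1}H^4(H^3+\rho^2tI)^{-1}\big)\Big\}.$$

Consequently, local entropy bounds the Schatten-$q$ norm of the Hessian independently of dimension if and only if $q\ge4$. At fixed deficit the trace can grow like $p^{3/4}$, and no faster. The proof identifies the smallest convex function with a prescribed Hessian, up to a constant factor and averaging over reflections. We also give the optimal bound on the spectral norm, and show that $k$ bounded derivatives move the threshold to $2(k-1)/(k-2)$.

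## 1 Introduction

Many training methods favor flat minima. Some penalize a norm of the Hessian. Others, such as Entropy-SGD (Chaudhari et al., 2017), reward **local entropy**, which measures how much of a neighborhood has low loss. The first quantity is computed at a single point. The second averages over a region whose radius grows like $\sqrt p$.

Yang et al. (2023) use both as regularizers in *learning to optimize* (L2O). Their Theorem 1 bounds the spectral norm of the Hessian by a function of the local entropy, for convex losses with Lipschitz Hessian. This is the step that carries their guarantee from one regularizer to the other. It leaves two questions. ($i$) The bound deteriorates exponentially with $p$. Is any dependence on $p$ needed? ($ii$) The Hessian penalty that works best in their experiments is the trace. Does local entropy control the rest of the spectrum?

We answer both by solving one extremal problem: given the entire Hessian at a minimizer, how large can the local entropy be?

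### 1.1 Main Contributions

We first solve the extremal problem.

- We prove a global lower bound on a convex function in terms of its Hessian at one point, and construct a function that matches it everywhere up to a constant (Theorem 1).
- We determine the least entropy deficit for every Hessian, up to universal constants (Theorem 2). This is the main result.

We then work out what entropy regularization certifies.

- It controls the Schatten-$q$ norm independently of dimension exactly when $q\ge4$, endpoint included (Corollary 1). The same threshold holds for Gaussian weight noise (Corollary 2).
- For the spectral norm, we give a dimension-free bound that no function of local entropy improves by more than a constant factor (Theorem 3).
- No finite number of bounded derivatives restores control of the trace, or even of the Frobenius norm (Theorem 4).

## 2 Related Work

**Local Entropy.** Local entropy comes from statistical physics (Baldassi et al., 2015) and has been linked to PAC-Bayes bounds (Dziugaite and Roy, 2018). The closest work is Theorem 1 of Yang et al. (2023), which we compare with ours in Section 3. Local entropy is also the logarithm of a Laplace integral. Spokoiny (2022) and Katsevich and Katsevich (2026) study when expansions of such integrals around the mode are accurate in high dimension. We find the extreme value of the integral, including where these expansions fail.

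**Weight Noise and the Hessian Trace.** The increase in loss under small Gaussian noise is approximately proportional to the Hessian trace. H. Zhang et al. (2024) build a regularizer on this fact. L. Zhang et al. (2025) use it for convex losses, with an error of order $\sigma^4p^2$ at noise level $\sigma$. We ask what is controlled when the noise does not shrink with $p$.

**Global Models of Convex Functions.** The cubic model of Nesterov and Polyak (2006) bounds a function with Lipschitz Hessian from above. Doikov and Nesterov (2020) obtain a lower model by applying Taylor's formula at a contracted point and extending by convexity. We borrow this contraction idea, but use a different contraction for each eigenvalue. Florea and Nesterov (2024) give an optimal lower model from first-order data. We know of no earlier second-order lower model with a matching construction.

## 3 Local Entropy and the Hessian Spectrum

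Throughout, $L:\mathbb R^p\to\mathbb R$ is convex with $\rho$-Lipschitz Hessian (Assumption 1 in Appendix A.1), and $Z\sim N(0,I_p)$. We write $H=\nabla^2L(\theta)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. The Schatten norms are $\|H\|_q=(\sum_i\lambda_i^q)^{1/q}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The **local entropy** and the **entropy deficit** are

$$G(\theta;\gamma)=\log\int e^{-L(\theta')-\frac\gamma2\|\theta-\theta'\|^2}\,d\theta',$$

$$\mathcal E(\theta)=-G(\theta;\gamma)+\frac p2\log\frac{2\pi}\gamma-L(\theta)+\frac{\|\nabla L(\theta)\|^2}{2\gamma}.$$

The deficit is the local entropy of the tangent plane at $\theta$ minus that of $L$, so it is non-negative. For $t>0$ define

$$A_t=H^4(H^3+\rho^2tI)^{-1},\qquad Q(x)=\inf_{t>0}\Big\{t+\tfrac12x^\top A_tx\Big\}.$$

**Theorem 1 (Smallest convex loss with a given Hessian).**

*(a) Suppose Assumption 1 holds, and use coordinates in which $H$ is diagonal. Let $\varepsilon\odot x$ be $x$ with its coordinates multiplied by independent uniform signs. Then for all $x$,*

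$$\mathbb E_\varepsilon L(\theta+\varepsilon\odot x)\ge L(\theta)+\tfrac1{51}Q(x).$$

*(b) For any $H\succeq0$, put $\kappa=\rho/4$ and*

$$L_H(x)=\int_0^\infty\big(1-e^{-\frac12x^\top W_ux}\big)\,du,\qquad W_u=\kappa^2H^4(H^3+\kappa^2uI)^{-2}.$$

*Then $L_H$ satisfies Assumption 1, $\nabla^2L_H(0)=H$, and $0\le L_H\le16Q$. Both $L_H$ and its gradient are Lipschitz.*

Far along a unit direction $v$, the slope of $Q$ is of order $\|H^2v\|/\rho$. The model of Doikov and Nesterov (2020) has slope of order $(v^\top Hv)^2/\rho$, which is smaller by a factor $p^{3/2}$ when $H=e_1e_1^\top$ and $v=p^{-1/2}(1,\dots,1)$. The averaging in (a) cannot be dropped, as the example in Appendix C shows.

**Theorem 2 (Least entropy deficit for a given Hessian).** *Let*

$$\Psi(H)=\inf_{t>0}\Big\{t+\tfrac12\log\det(I+A_t/\gamma)\Big\}.$$

*(a) Under Assumption 1, $\Psi(H)\le700\,\mathcal E(\theta)$ at every minimizer $\theta$. At an arbitrary point, $\Psi(H)\le700\,\big(2\mathcal E(\theta)+\|\nabla L(\theta)\|^2/\gamma\big)$.*

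*(b) For every $H\succeq0$ and $\gamma>0$, the loss $L_H$ has $\mathcal E(0)\le16\,\Psi(H)$.*

As $\rho\to0$, $\Psi$ tends to the exact deficit $\frac12\log\det(I+H/\gamma)$ of a quadratic. For $\rho>0$, eigenvalues above $(\rho^2t)^{1/3}$ count almost in full, while smaller ones count only through their fourth powers. For example, if $H=hI$ with $h\le\gamma$, then

$$\Psi(H)\asymp\min\Big\{\frac{hp}\gamma,\ \frac{h^2\sqrt p}{\rho\sqrt\gamma}\Big\},$$

where $\asymp$ hides universal constants. So the deficit is guaranteed to reflect the trace only when $\gamma\gtrsim\rho^2p/h^2$.

We now compare with Yang et al. (2023). Their Lemma 1 omits the factor $\frac12$ when evaluating a Gaussian integral, and as printed it fails for $L\equiv0$ and large $\gamma$. With the factor restored, it says that at a minimizer

$$\tfrac12\log\det(I+H/\gamma)\le\mathcal E+mM+\tfrac12\rho m^3-\log\mathbb P(\|Z\|\le m\sqrt\gamma),$$

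where $M$ is a Lipschitz constant of $L$ and $m>0$ is free. For fixed $\rho$ and $\gamma$, the added terms are $\Omega(p)$ for every choice of $m$. Theorem 2 removes them by replacing $H$ with $A_t$. Part (b) shows that such a replacement is necessary, also for non-negative Lipschitz losses with Lipschitz gradient, as assumed in that paper.

## 4 Flatness Certificates in L2O

### 4.1 Preliminary

A learned optimizer with parameter $\phi$ returns a point $\theta^T(\phi)$. Entropy-regularized L2O trains $\phi$ to minimize $L-\omega G$ at that point, for a weight $\omega\ge0$. Yang et al. (2023, Corollary 1) treat this as a constraint $-G\le B_{\rm Entropy}$ and convert it into a Hessian bound. For a non-negative $M$-Lipschitz loss, the constraint gives

$$\mathcal E\le B_{\rm Entropy}+\frac p2\log\frac{2\pi}{\gamma}+\frac{M^2}{2\gamma},$$

where the middle term only normalizes the Gaussian. We therefore ask what a budget $\mathcal E\le B$ implies about $H$.

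### 4.2 Optimal Guarantees for Entropy Regularization

**Corollary 1 (Schatten-4 threshold).** *Let $0<B\le1$ and $1\le q\le\infty$. Over all losses satisfying Assumption 1 and all minimizers with $\mathcal E(\theta)\le B$,*

$$\sup\|H\|_q\ \asymp\ \gamma B+p^{\max\{1/q-1/4,\,0\}}\sqrt{\rho\sqrt\gamma\,B}.$$

Local entropy thus controls $\|H\|_4$ as well as it controls $\|H\|$. The Frobenius norm can grow like $p^{1/4}$ and the trace like $p^{3/4}$.

These growth rates are attained by $L_H$ with $H=hI$. For that loss $-G$ is even, and it is convex by Prékopa's theorem. Hence the origin is the unique minimizer of $L_H-\omega G$ for every $\omega\ge0$. The large trace persists under exact optimization and arbitrarily strong regularization.

**Corollary 2 (Gaussian weight noise).** *Under Assumption 1, let $\mathcal S=\mathbb EL(\theta+\sigma Z)-L(\theta)$ for any $\theta$ and $\sigma>0$. Then*

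$$\|H\|_4\le20\,\mathcal S/\sigma^2+6\sqrt{\rho\,\mathcal S/\sigma}.$$

*For $q<4$, no positive upper bound on $\mathcal S$ bounds $\|H\|_q$ uniformly in $p$.*

When the deficit is large, the constants of Theorem 2 enter the Hessian bound exponentially. For the spectral norm we can avoid this loss.

**Theorem 3 (Optimal bound on the spectral norm).**

*(a) Under Assumption 1, if $\mathcal E(\theta)\le B$ and $\Delta=e^{2B}-1$, then*

$$\|H\|\le\gamma\Delta+\sqrt{\rho\,\big(2\sqrt\gamma+\|\nabla L(\theta)\|\big)\,\Delta}.$$

*(b) For all $p\ge2$ and $B,\gamma,\rho>0$, some non-negative loss satisfying Assumption 1 has a minimizer with $\mathcal E\le B$ and*

$$\|H\|\ge\max\Big\{\gamma\Delta,\ \tfrac1{29}\sqrt{\rho\sqrt\gamma\,\Delta}\Big\}.$$

Part (a) can replace the function $D^{-1}$ in Theorem 1 of Yang et al. (2023). At minimizers it is optimal within a factor of $43$.

### 4.3 Smoother Losses

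**Theorem 4 (Threshold under higher smoothness).** *Fix an integer $k\ge3$ and $B,\gamma,\rho>0$, and put $q_k=2(k-1)/(k-2)$. Consider convex $C^k$ losses whose derivatives of orders $3,\dots,k$ have operator norm at most $\rho$. For $q\in[1,\infty]\setminus\{q_k\}$, the supremum of $\|H\|_q$ over minimizers with $\mathcal E\le B$ is*

$$\Theta\big(p^{\max\{1/q-1/q_k,\,0\}}\big),$$

*with constants independent of $p$.*

Since $q_k>2$, the Frobenius norm is unbounded for every $k$, and the trace can grow faster than $\sqrt p$.

## 5 Conclusion

For convex losses with Lipschitz Hessian, we have characterized up to universal constants which Hessians at a minimizer are compatible with a given entropy budget. The bound of Yang et al. (2023) can be made dimension-free and strengthened to the Schatten-4 norm, but not to any smaller Schatten index. Our results concern curvature and make no claim about test accuracy. We have not optimized the constants, and we leave open the endpoint $q=q_k$ for $k\ge4$.

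# Supplementary Materials

## A Proof of Theorem 1

### A.1 Assumptions

**Assumption 1.** *$L$ is convex and $C^2$, and for some $\rho>0$ we have $\|\nabla^2L(x)-\nabla^2L(y)\|\le\rho\|x-y\|$ for all $x,y$.*

Let $\mathcal C_\rho(H)$ be the set of $f$ satisfying Assumption 1 with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=H$. We always take $H$ diagonal. Such an $f$ is non-negative, and $\tau\mapsto f(\tau x)/\tau$ is nondecreasing on $(0,\infty)$.

The average $F(x)=\mathbb E_\varepsilon f(\varepsilon\odot x)$ also lies in $\mathcal C_\rho(H)$. It is convex and even in each coordinate, so it is nondecreasing in each $|x_i|$.

We use three published results.

- **Banach (1938).** A symmetric multilinear form $T$ on Euclidean space has operator norm $\sup_{\|v\|=1}|T[v,\dots,v]|$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.
- **Talagrand (1996).** For every probability measure $\mu$ on $\mathbb R^p$, there is a coupling of $Y\sim\mu$ and $Z$ with $\frac12\mathbb E\|Y-Z\|^2\le\mathrm{KL}(\mu\,\|\,N(0,I))$.

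### A.2 Proof of Supporting Lemmas

The first lemma is an interpolation argument of Landau–Kolmogorov type. It shows that curvature persists wherever $F$ is small, however far from the origin.

**Lemma 1.** *Let $\lambda_i>0$ and $s_i=\lambda_i^3/(48\rho^2)$. If $y_i=0$ and $F(y+re_i)\le s_i$, then $F(y+re_i)\ge F(y)+\lambda_ir^2/6$.*

*Proof.* The function $\varphi(z)=F(y+ze_i)-F(y)$ is even, so

$$|\varphi(z)-\varphi''(0)z^2/2|\le\rho|z|^3/6.$$

Put $r_0=\lambda_i/(2\rho)$, so that $s_i=\lambda_ir_0^2/12$. Monotonicity gives $F(y)\le s_i$ and $F(y+r_0e_i)\ge F(r_0e_i)$. Hence $\varphi(r_0)\ge\lambda_ir_0^2/2-\rho r_0^3/6-s_i$, and

$$\varphi''(0)\ge\lambda_i-\tfrac23\rho r_0-2s_i/r_0^2=\lambda_i/2.$$

It follows that $\varphi(z)\ge\lambda_iz^2/6$ for $|z|\le r_0$. In particular $\varphi(r_0)\ge2s_i>\varphi(r)$, so $|r|<r_0$ and the bound applies to $r$. ∎

**Lemma 2.** *If $t>0$ and $t\ge F(x)$, then $F(x)\ge\frac16x^\top A_{48t}x$.*

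*Proof.* Assume $H$ has rank $n\ge1$. Let $x^{(i)}$ be $x$ with its first $i-1$ coordinates set to zero. Put $\tau_i=\min\{1,s_i/t\}$ for $i\le n$, and $\tau_{n+1}=\tau_n$. This sequence is nonincreasing.

Since $F(\tau_ix^{(i)})\le\tau_iF(x)\le s_i$, Lemma 1 gives

$$\frac{F(\tau_ix^{(i)})}{\tau_i}\ge\frac{F(\tau_ix^{(i+1)})}{\tau_i}+\frac{\lambda_i\tau_ix_i^2}6\ge\frac{F(\tau_{i+1}x^{(i+1)})}{\tau_{i+1}}+\frac{\lambda_i\tau_ix_i^2}6 .$$

Summing over $i\le n$ yields $F(x)\ge F(\tau_1x)/\tau_1\ge\frac16\sum_i\lambda_i\tau_ix_i^2$. Finally, $\lambda_i\tau_i\ge\lambda_i^4/(\lambda_i^3+48\rho^2t)$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Apply Lemma 2 to $f(x)=L(\theta+x)-L(\theta)-\nabla L(\theta)^\top x$. The linear term averages to zero, so $F(x)=\mathbb E_\varepsilon L(\theta+\varepsilon\odot x)-L(\theta)$. For every $t>F(x)$ we get $Q(x)\le48t+3F(x)$. Let $t\downarrow F(x)$.

**Part (b).** Coordinates with $\lambda_i=0$ do not appear in $L_H$, so assume $H\succ0$. With $b_i=\lambda_i^3/\kappa^2$, the diagonal entries of $W_u$ are

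$$w_i(u)=\frac{\lambda_ib_i}{(b_i+u)^2}=\frac{\kappa^{2/3}b_i^{4/3}}{(b_i+u)^2}.$$

Write $U=U(x,u)=\frac12x^\top W_ux$. Since $w_i(u)=O((1+u)^{-2})$, we may differentiate under the integral. Also

$$\int_t^\infty U\,du=\frac12\sum_i\frac{\lambda_ib_ix_i^2}{b_i+t}.\tag{1}$$

*Convexity.* We have $1-e^{-U}=\int_0^\infty\min\{U,c\}e^{-c}\,dc$. Since $U$ decreases to zero in $u$,

$$\int_0^\infty\min\{U,c\}\,du=\min_{t\ge0}\Big\{ct+\int_t^\infty U\,du\Big\}.$$

By (1), the expression in braces is jointly convex in $(x,t)$, so its minimum is convex in $x$. Integrating over $c$ shows that $L_H$ is convex.

*Hessian.* We have

$$\nabla^2L_H(x)=\int_0^\infty e^{-U}(W_u-W_uxx^\top W_u)\,du\preceq H,$$

with equality at $x=0$. In particular, the gradient is Lipschitz.

*Size.* Bound the integrand of $L_H$ by $1$ for $u\le16t$ and by $U$ afterwards. By (1),

$$L_H(x)\le16t+\tfrac12x^\top A_tx\qquad(t>0).\tag{2}$$

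Thus $L_H\le16Q$. Using $A_t\preceq H$ and $A_t\preceq H^4/(\rho^2t)$ and optimizing over $t$,

$$L_H(x)\le\min\big\{\tfrac12x^\top Hx,\ 6\|H^2x\|/\rho\big\}.\tag{3}$$

A convex function of linear growth is Lipschitz.

*Third derivative.* For a unit vector $v$,

$$D^3L_H(x)[v,v,v]=\int_0^\infty e^{-U}\Big((v^\top W_ux)^3-3(v^\top W_ux)(v^\top W_uv)\Big)du.$$

We have $w_i\le\kappa^{2/3}(b_i+u)^{-2/3}$. Hölder's inequality then gives

$$\|W_ux\|^2\le\kappa^{2/3}\Big(\sum_i\frac{w_ix_i^2}{b_i+u}\Big)^{2/3}\Big(\sum_iw_ix_i^2\Big)^{1/3}=\kappa^{2/3}(-\partial_uU)^{2/3}(2U)^{1/3}.$$

Changing variables from $u$ to $U$,

$$\int_0^\infty e^{-U}\|W_ux\|^3du\le\kappa\int_0^\infty e^{-z}\sqrt{2z}\,dz=\kappa\sqrt{\pi/2}.$$

By Jensen's inequality,

$$\int_0^\infty(v^\top W_uv)^{3/2}du\le\sum_iv_i^2\int_0^\infty w_i^{3/2}du=\kappa/2.$$

Applying Hölder's inequality in $u$ to the mixed term,

$$|D^3L_H(x)[v,v,v]|\le\kappa\Big(\sqrt{\pi/2}+3(\pi/2)^{1/6}2^{-2/3}\Big)<4\kappa=\rho.$$

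By Banach's theorem, the Hessian is $\rho$-Lipschitz. ∎

## B Proof of Theorem 2

### B.1 Normalization

Put $g=\nabla L(\theta)/\sqrt\gamma$ and $f(x)=L(\theta+x/\sqrt\gamma)-L(\theta)-g^\top x$. This replaces $(H,\rho,A_t)$ by $(H/\gamma,\ \rho/\gamma^{3/2},\ A_t/\gamma)$. From now on we therefore take $\gamma=1$ and $f\in\mathcal C_\rho(H)$. Then

$$e^{-\mathcal E}=\mathbb E\,e^{-f(Z)-g^\top Z-\|g\|^2/2}=\mathbb E\,e^{-f(Z-g)}.\tag{4}$$

Write $E(f)=-\log\mathbb Ee^{-f(Z)}$, which equals $\mathcal E$ when $g=0$. By Jensen's inequality, $E(f)\le\mathbb Ef(Z)$.

Averaging over signs can increase $E(f)$, so Theorem 1(a) does not apply directly. Lemmas 3 and 4 overcome this for the small eigenvalues of $A_t$. Lemmas 5 and 6 handle the large ones.

### B.2 Proof of Supporting Lemmas

**Lemma 3.** *If $t>0$ and $t\ge\mathbb Ef(Z)$, then $\operatorname{tr}A_{48t}\le10t$.*

*Proof.* We have $\mathbb EF(Z)=\mathbb Ef(Z)$. By Lemma 2 and the Cauchy–Schwarz inequality,

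$$6t\ge\sum_{\lambda_i>0}\mathbb E\frac{\lambda_i^4Z_i^2}{\lambda_i^3+48\rho^2F(Z)}\ge\sum_{\lambda_i>0}\frac{\lambda_i^4(\mathbb E|Z_i|)^2}{\lambda_i^3+48\rho^2t}=\frac2\pi\operatorname{tr}A_{48t}.\qquad∎$$

**Lemma 4.** *The Moreau envelope $\tilde f(x)=\min_y\{f(y)+\frac12\|x-y\|^2\}$ lies in $\mathcal C_\rho(H(I+H)^{-1})$, and $\mathbb E\tilde f(Z)\le E(f)$.*

*Proof.* The envelope is convex with gradient $x-P(x)$. Here $P=(\mathrm{id}+\nabla f)^{-1}$ is $C^1$, is $1$-Lipschitz, and fixes $0$. Hence

$$\nabla^2\tilde f(x)=I-\big(I+\nabla^2f(P(x))\big)^{-1}.$$

The first claim follows because $\|(I+K)^{-1}-(I+K')^{-1}\|\le\|K-K'\|$ for $K,K'\succeq0$.

The second claim is a standard dual use of Talagrand's inequality (compare Bobkov and Götze, 1999). Let $\mu$ have density proportional to $e^{-f}$ with respect to $N(0,I)$. Then

$$E(f)=\mathbb Ef(Y)+\mathrm{KL}(\mu\,\|\,N(0,I))\ge\mathbb E\big[f(Y)+\tfrac12\|Y-Z\|^2\big]\ge\mathbb E\tilde f(Z).\qquad∎$$

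**Lemma 5.** *For $w\ne0$, $f(w)\ge\frac12w^\top H^2(H+\rho\|w\|I)^{-1}w$.*

*Proof.* Let $v=H(H+\rho\|w\|I)^{-1}w$. Then $\|w-uv\|\le\|w\|$ for $u\in[0,1]$. By convexity,

$$f(w)\ge f(v)+\nabla f(v)^\top(w-v)=\int_0^1v^\top\nabla^2f(uv)(w-uv)\,du.$$

Since $\|\nabla^2f(uv)-H\|\le\rho u\|v\|$, the integral is at least $v^\top Hw-\frac12v^\top Hv-\frac12\rho\|v\|^2\|w\|$. This equals the claimed bound. ∎

**Lemma 6.** *Split $g=(g',g'')\in\mathbb R^n\times\mathbb R^{p-n}$, and let $X\sim N(0,I_n)$. There is a $y\in\mathbb R^{p-n}$ with*

$$\mathbb Ee^{-f(Z-g)}\le e^{-\|y+g''\|^2/2}\,\mathbb Ee^{-f(X-g',\,y)}.$$

*Proof.* Write the right side as $e^{-V(y)}$. By Prékopa's theorem, $V$ is $1$-strongly convex. Its minimizer $y_*$ therefore satisfies $V(y)\ge V(y_*)+\frac12\|y-y_*\|^2$. The left side equals $(2\pi)^{-(p-n)/2}\int e^{-V}$, which is at most $e^{-V(y_*)}$. ∎

### B.3 Proof of Theorem 2

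**Part (a).** Take any $B>0$ with $B\ge E(f)$. Put $T=48B$, and let $a_1\ge\dots\ge a_p$ be the eigenvalues $\lambda_i^4/(\lambda_i^3+\rho^2T)$ of $A_T$.

*Step 1: a truncated sum.* We claim that

$$\sum_i\frac{a_i}{1+a_i}\le100B.\tag{5}$$

Let $\tau=\min\{1,(\rho^2T)^{-1/4}\}$, $\beta=\tau^4\rho^2T\le1$ and $m_i=\tau\lambda_i$. The function $f(\tau x)/\tau$ is at most $f$ and lies in $\mathcal C_{\tau^2\rho}(\tau H)$. Apply Lemma 4 to it, and then apply Lemma 3 to its envelope with $t=B$. This gives

$$\sum_i\frac{m_i^4}{m_i^4+m_i^3+\beta(1+m_i)^4}\le10B,\qquad\text{while}\qquad\frac{a_i}{1+a_i}=\frac{m_i^4}{m_i^4+\tau m_i^3+\beta}.$$

We compare denominators using $(1+m)^4\le8(1+m^4)$.

- If $\tau=1$, the first denominator is at most $9$ times the second.
- Otherwise $\beta=1$. Since $m^3\le1+m^4$, the first is at most $10m_i^4+9$, which is at most $10$ times the second.

This proves (5).

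*Step 2: the large eigenvalues.* Let $n=\#\{i:a_i\ge1\}$, so $n\le200B$ by (5). Suppose $n\ge1$. Lemma 6 with $g=0$ gives a $y$ with $\|y\|^2\le2B$ and $\mathbb Ee^{-f(X,y)}\ge e^{-B}$. Since $\mathbb Ee^{\|X\|^2/4}=2^{n/2}$,

$$\mathbb P(\|X\|^2>4B+5n)\le2^{n/2}e^{-B-5n/4}\le\tfrac12e^{-B}.$$

Outside this event, $\|(X,y)\|^2\le6B+5n\le25T$. There Lemma 5 gives

$$f(X,y)\ge\tfrac12\sum_{i\le n}c_iX_i^2,\qquad c_i=\frac{\lambda_i^2}{\lambda_i+5\rho\sqrt T}.$$

Therefore $\frac12e^{-B}\le\prod_{i\le n}(1+c_i)^{-1/2}$.

For $i\le n$ we have $1/a_i=1/\lambda_i+\rho^2T/\lambda_i^4\le1$. So both $1/\lambda_i$ and $\rho\sqrt T/\lambda_i^2$ are at most $a_i^{-1/2}$. Hence $c_i\ge\sqrt{a_i}/6$ and $1+a_i\le36(1+c_i)^2$. It follows that

$$\sum_{i\le n}\log(1+a_i)\le n\log36+4B+4\log2\le4B+6.4\,n.$$

The final bound also holds when $n=0$.

*Step 3: conclusion.* We have $n\le2\sum_{i\le n}a_i/(1+a_i)$. For $i>n$ we have $\log(1+a_i)\le2a_i/(1+a_i)$. By (5),

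$$\log\det(I+A_T)\le4B+1280B.$$

Thus $\Psi(H)\le48B+642B$. Letting $B\downarrow E(f)$ gives $\Psi(H)\le700E(f)$.

At a general point, apply Cauchy–Schwarz to (4) and use $e^{-2f}\le e^{-f}$. This gives $e^{-\mathcal E}\le e^{\|g\|^2/2-E(f)/2}$, that is, $E(f)\le2\mathcal E+\|g\|^2$.

**Part (b).** By (2), $E(L_H)\le16t+\frac12\log\det(I+A_t)$ for every $t>0$. ∎

## C Proof of Theorem 3

**Part (a).** Assume $h=\lambda_1>0$. Take $y$ from Lemma 6 with $n=1$, and put $d=\|y+g''\|$. By Lemma 5,

$$f(x,y)\ge\varphi(x):=\frac{h^2x^2}{2(c+\rho|x|)},\qquad c=h+\rho(\|g\|+d).$$

The function $e^{-\varphi}$ is even and decreasing in $|x|$, so shifting the Gaussian can only decrease its mean. Hence $e^{-\mathcal E}\le e^{-d^2/2}\,\mathbb Ee^{-\varphi(X)}$ with $X\sim N(0,1)$.

Let $\mu$ have density proportional to $e^{-\varphi}$ with respect to $N(0,1)$, and let $M_j=\int|x|^jd\mu$. Under the Gaussian weighted by $x^2$, the functions $|x|$ and $e^{-\varphi}$ are negatively correlated. Therefore $M_3/M_2\le\mathbb E|X|^3<1.6$. Jensen's inequality for the probability measure $x^2d\mu/M_2$ now gives

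$$\int\varphi\,d\mu\ge\frac{bM_2}2,\qquad b=\frac{h^2}{c+1.6\rho}.$$

A second use of Jensen's inequality gives

$$\frac{\mathbb Ee^{-bX^2/2}}{\mathbb Ee^{-\varphi(X)}}=\int e^{\varphi-bx^2/2}d\mu\ge1.$$

We conclude that

$$2\mathcal E\ge d^2+\psi(d+1.6),\qquad\psi(s)=\log\Big(1+\frac{h^2}{h+\rho\|g\|+\rho s}\Big).$$

The function $\psi$ is decreasing, with $|\psi'(s)|\le1/s$. If $d\le0.4$, the right side is at least $\psi(2)$. If $d>0.4$, it is at least $\psi(2)+d^2-(d-0.4)/2\ge\psi(2)$. Thus

$$h^2\le\Delta\big(h+\rho(2+\|g\|)\big),$$

which implies $h\le\Delta+\sqrt{\rho(2+\|g\|)\Delta}$. Undoing the normalization proves (a).

**Part (b).** For $H=\Delta e_1e_1^\top$, (3) gives $E(L_H)\le\frac12\log(1+\Delta)=B$. This attains the first term.

For the second term we use two coordinates. On $\mathbb R^2$ let

$$N(w)=\begin{cases}\frac38+\frac34\|w\|^2-\frac18\|w\|^4,&\|w\|\le1,\\ \|w\|,&\|w\|\ge1.\end{cases}$$

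This function is $C^2$, convex, $1$-Lipschitz and at least $\|w\|$. On both pieces its third derivatives along unit directions are bounded by $3$, so its Hessian is $3$-Lipschitz. For $h>0$, set $\ell=3h/\rho$, $s=h\ell$ and

$$f(x,y)=h\ell^2\big(N(x/\ell,\,1+y/\ell)-1-y/\ell\big).$$

Then $f\in\mathcal C_\rho(he_1e_1^\top)$, and we bound $E(f)$ in two ways.

- Since $f$ is $2s$-Lipschitz, $E(f)\le\mathbb Ef(Z)\le3s$.
- For $y\ge1$ we have $f(x,y)\le sx^2/(2y)$. Thus $e^{-E(f)}\ge\mathbb P(Z_2\ge1)(1+s)^{-1/2}$, which gives $e^{2E(f)}\le40(1+s)$.

Use the first bound for $s\le1/6$ and the second otherwise. In both cases $e^{2E(f)}-1\le280s=840h^2/\rho$. Choosing $h=\sqrt{\rho\Delta}/29$ gives $E(f)\le B$. ∎

In this example $f(1,y)\to0$ as $y\to\infty$, while $Q(1,y)$ is a positive constant. So Theorem 1(a) fails without averaging.

## D Proof of Corollaries 1 and 2

Suppose that $\operatorname{tr}A_{48B}\le KB$ for some $K,B>0$. An eigenvalue with $\lambda_i^3\ge48\rho^2B$ contributes at least $\lambda_i/2$ to this trace. Any other contributes at least $\lambda_i^4/(96\rho^2B)$. So the first group has sum at most $2KB$, and the second has sum of fourth powers at most $96K\rho^2B^2$. By Hölder's inequality,

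$$\|H\|_q\le2KB+(96K)^{1/4}\,p^{\max\{1/q-1/4,\,0\}}\sqrt{\rho B}.\tag{6}$$

**Upper bounds.** For Corollary 2, normalize with $\gamma=\sigma^{-2}$, so that $\mathcal S=\mathbb Ef(Z)$. Lemma 3 gives (6) with $K=10$ for every $B>\mathcal S$. Let $B\downarrow\mathcal S$.

For Corollary 1, assume $h=\lambda_1>0$. Since $B\le1$, we have $\Delta\le7B$, and Appendix C gives $1/h+2\rho/h^2\ge1/(7B)$. So either $1/h\ge1/(14B)$ or $\rho/h^2\ge1/(28B)$. In both cases

$$1/a_1=1/h+48B\rho^2/h^4\ge1/17.$$

Then (5) gives $\operatorname{tr}A_{48B}\le1800B$, and (6) applies.

**Lower bounds.** By (3),

$$E(L_H)\le\mathbb EL_H(Z)\le\min\big\{\tfrac12\operatorname{tr}H,\ 6\|H\|_4^2/\rho\big\}.$$

The right side is at most $B$ for each of

$$H=2B\,e_1e_1^\top,\qquad H=\sqrt{\rho B/6}\;e_1e_1^\top,\qquad H=\sqrt{\rho B/6}\;p^{-1/4}I.$$

Together these match (6) up to a constant. The third also proves the last claim of Corollary 2. ∎

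## E Proof of Theorem 4

Constants here may depend on $k,q,B,\gamma,\rho$, but not on $p$ or $n$. Normalizing $\gamma=1$ changes the derivative bounds only by such constants.

**Upper bound.** Fix $n\le p$ with $\lambda_n>0$, and let $\delta=\frac12e^{-B-1/2}$. For $X\sim N(0,I_n)$, the Chernoff bound gives

$$\mathbb P(\|X\|\le\delta\sqrt n)\le(\delta\sqrt e)^n\le\tfrac12e^{-B}.$$

Lemma 6 gives a $y$ with $\|y\|^2\le2B$ and $\mathbb Ee^{-f(X,y)}\ge e^{-B}$. Since $\frac12+\frac1e<1$, some $w=(x,y)$ has $\|x\|\ge\delta\sqrt n$ and $f(w)\le B+1$.

Let $\varphi(r)=f(rw/\|w\|)$. Then

$$\eta:=\varphi''(0)\ge\frac{\lambda_n\delta^2}{\delta^2+2B}.$$

Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k-1$. By rescaling to $[0,1]$ and equivalence of norms on polynomials, $\max_{[0,r]}|P|\ge c_k\eta r^2$ for some $c_k>0$. Since $\varphi$ is non-negative and nondecreasing,

$$\varphi(r)\ge c_k\eta r^2-\rho r^k.$$

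Choose $r=\min\{\|w\|,\ (c_k\eta/(2\rho))^{1/(k-2)}\}$. By convexity,

$$B+1\ge f(w)\ge\|w\|\varphi(r)/r\ge\tfrac12c_k\eta r\|w\|.$$

So either $\lambda_n\le C/n$ or $\lambda_n^{(k-1)/(k-2)}\le C/\sqrt n$. In both cases $\lambda_n\le C'n^{-1/q_k}$. Taking the $\ell_q$ norm of this sequence gives the upper bound.

**Lower bound.** Let $\chi(x)=\sqrt{1+\|x\|^2}-1$. Its restriction to any line has the form $\sqrt{a^2+s^2}-1$ with $a\ge1$. By Banach's theorem, its derivatives of orders $1,\dots,k$ are therefore bounded independently of the dimension.

For $n\in\{1,p\}$, put $r=n^{-1/(2k-2)}\le1$ and

$$f(x)=c\,r^k\chi(x_1/r,\dots,x_n/r).$$

For a small enough constant $c\le B$, this convex function satisfies all the derivative bounds, and $E(f)\le cr^{k-1}\sqrt n=c$. Its Hessian at the origin has $n$ eigenvalues equal to $cr^{k-2}=cn^{-1/q_k}$. Hence $\|H\|_q=cn^{1/q-1/q_k}$. Take $n=p$ if $q<q_k$, and $n=1$ otherwise. ∎
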